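# Complexity of Enforcing Local Observation Consistency in Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local observation consistency (LOC) and local relabeling observation consistency (LROC) relate a plant to its abstraction, and for deterministic plants they are verifiable in polynomial time. We ask whether a plant that fails the test can be repaired by a supervisor that retains a required behavior. We consider prefix-closed behaviors given by deterministic automata, and masks that do not merge events of different controllability or observability status. If the supervisor sees all events, LOC enforcement is 2ExpTime-complete, already for projections, and polynomial for relabelings. If it sees only the observable events, the problem is undecidable, already for projections and for relabelings, and ExpTime-complete when the mask and the observation are comparable. LROC enforcement is polynomial in the first setting and PSpace-complete in the second.

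## 1. Introduction

A supervisor designed on an abstraction of a partially observed discrete-event system is of use only if the abstraction fits the plant. For projections, Boutin *et al.* [1] expressed this by a global condition, observation consistency, and a local one, *local observation consistency* (LOC). Liu *et al.* [2] gave a corresponding pair for the relabelings of multi-agent control, whose local member is *local relabeling observation consistency* (LROC).

The verification of these conditions has recently been settled. The global condition is undecidable for projections [3] and PSpace-complete for relabelings [4]. Masopust [5] extended LOC to masks, which may both erase and merge events. He proved that LOC and LROC are PSpace-complete for nondeterministic plants and polynomial for deterministic ones.

This leaves the question of what to do when the test fails. For the observer property, the usual remedy is to enlarge the abstraction [6]. If the abstraction map is fixed, one can instead restrict the plant by a supervisor and use the closed loop as the new plant. Disabling all controllable events makes LOC vacuous, so, as in the range problem of Lin and Wonham [7], the closed loop has to contain a required behavior. To our knowledge, this *enforcement* problem has not been studied for either local condition.

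General synthesis methods do not settle it. LOC compares strings with the same observation and also strings with the same abstraction, and the abstraction changes with the supervisor. It is therefore not a property of a single state estimate, as in [8]. Opacity control involves two views of the plant as well, and was solved in [9] for comparable views. Synthesis from properties of several traces is undecidable in general [10].

We obtain the following picture for deterministic automata and masks that respect the status of events (Theorems 17 and 21). The last two columns refer to what the enforcing supervisor observes.

| Condition | Verification [5] | Enforcement, complete observation | Enforcement, partial observation |
|---|---|---|---|
| LOC, masks or projections | P | 2ExpTime-complete | undecidable |
| LOC, relabelings | P | P | undecidable |
| LROC | P | P | PSpace-complete |

Under complete observation, LOC enforcement is thus decidable however the mask and the observation overlap. The reason is that the supervisor can freeze the premise of LOC (Lemma 6). Solutions of doubly exponential size suffice and are sometimes necessary (Theorem 9 and Proposition 13), and decidability is lost if the closed loop must also be nonblocking (Proposition 18). Under partial observation, the problem is ExpTime-complete for comparable masks and observations. For relabelings, the observation does not occur in LOC at all [5], and yet it makes enforcement undecidable.

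## 2. Preliminaries

We use the standard notation of supervisory control [11]. The alphabet is partitioned as $\Sigma=\Sigma_o\,\dot\cup\,\Sigma_{uo}$ into observable and unobservable events, and as $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_u$ into controllable and uncontrollable events. The *observation* $P\colon\Sigma^*\to\Sigma_o^*$ erases $\Sigma_{uo}$, and two strings *look alike* if they have the same observation. The prefix closure of $L$ is $\overline L$. Unless stated otherwise, all states of deterministic and nondeterministic finite automata (DFAs and NFAs) are final.

**Definition 1.** A *mask* is a morphism $M\colon\Sigma^*\to T^*$ with $M(\Sigma)\subseteq T\cup\{\varepsilon\}$ such that events $a,b$ with $M(a)=M(b)\ne\varepsilon$ have the same observability status and the same controllability status. We put $E=\{a\in\Sigma: M(a)=\varepsilon\}$ and $C=\Sigma_c\setminus E$.

A *projection* $Q$ erases the events outside a high-level alphabet $\Sigma_{hi}$ and fixes the others. A *relabeling* $R$ is a mask with $E=\emptyset$. The requirement on controllability, which is void for projections, is our addition to the definition in [5]. We call $M$ and $P$ *comparable* if $M$ erases all unobservable events, or if $M$ neither erases nor merges observable events. For projections, this means $\Sigma_{hi}\subseteq\Sigma_o$ or $\Sigma_o\subseteq\Sigma_{hi}$.

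**Definition 2** ([1, 5]). Let $H$ be prefix-closed. A string $s\in H$ *requests* $e\in C$ in $H$ if $M(se)\in M(H)$. The language $H$ is *LOC* if, whenever look-alike strings $s,s'\in H$ both request $e$, there are *fillers* $y,y'\in E^*$ with $P(y)=P(y')$ and $sye,\,s'y'e\in H$.

The case $s=s'$ says that every request has a filler. If all erased events are unobservable, this is the whole condition.

**Definition 3** ([2]). A prefix-closed language $H$ is *LROC* for a relabeling $R$ if $sb,\,s'b'\in H$ implies $s'b\in H$ whenever $s,s'$ look alike and $b,b'\in\Sigma_{uo}$ satisfy $R(b)=R(b')$.

Let $G$ be a plant with language $L$. A *supervisor* assigns to each string $s$ a set $S(s)$ with $\Sigma_u\subseteq S(s)\subseteq\Sigma$. Its *closed loop* $L(S/G)$ contains $\varepsilon$, and it contains $sa$ if and only if it contains $s$, $sa\in L$, and $a\in S(s)$. Under *complete observation*, $S$ is arbitrary. The closed loops are then the nonempty prefix-closed $H\subseteq L$ that are *controllable*, that is, $H\Sigma_u\cap L\subseteq H$. Under *partial observation*, $S(s)$ depends only on $w=P(s)$, and we write $S(w)$.

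**Definition 4.** An instance of *LOC enforcement* consists of automata for prefix-closed languages $\emptyset\neq K\subseteq L$, the two partitions of $\Sigma$, and a mask. It asks whether there is a *solution*, that is, a closed loop that contains $K$ and is LOC. *LROC enforcement* is defined analogously.

Both conditions refer to $P$, whatever the enforcing supervisor observes. The automata are DFAs unless we say otherwise. There need not be a greatest or a least solution.

**Example 5.** Let all events be controllable and unobservable, let $\Sigma_{hi}=\{e,f\}$, and consider complete observation. For $L=\overline{\{ae,bf\}}$ and $K=\{\varepsilon\}$, both $\overline{\{ae\}}$ and $\overline{\{bf\}}$ are solutions. Their union is not, since there $a$ requests $f$. For $L=\overline{\{e,cae,cbe\}}$ and $K=\{\varepsilon,e,c\}$, both $\overline{\{e,cae\}}$ and $\overline{\{e,cbe\}}$ are solutions. Their intersection $K$ is not, since $c$ requests $e$.

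We use two facts on automata over labeled infinite $d$-ary trees.

- An alternating Büchi automaton with $m$ states has an equivalent nondeterministic Büchi automaton with $2^{O(m)}$ states, computable in time polynomial in $2^{md}$ and the size of the given automaton [12, 13].
- Emptiness of a nondeterministic Büchi automaton is decidable in polynomial time [14]. If the automaton is nonempty, a positional strategy in its emptiness game gives an accepted tree generated by a Moore machine with no more states than the automaton.

## 3. Upper Bounds

Keeping a filler in the closed loop may admit new uncontrollable events, and so enlarge the abstraction. We first show that it need never create new requests. Let
$$L^\circ=\{s\in L:\ M(ze)\in M(K)\text{ for every prefix } ze \text{ of } s \text{ with } e\in C\}.$$
This language is prefix-closed and controllable, and it contains $K$.

**Lemma 6.**
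1. If $H$ is prefix-closed and $K\subseteq H\subseteq L^\circ$, then $s\in H$ requests $e\in C$ in $H$ if and only if $M(se)\in M(K)$.
2. If $H$ is a solution under complete observation, then so is $H\cap L^\circ$.

*Proof.* (1) Let $M(se)=M(u)$ with $u\in H$, and let $ze'$ be the prefix of $u$ that ends with its last non-erased event. Then $M(e')=M(e)$, so $e'\in C$ by Definition 1. Since $u\in L^\circ$, we get $M(se)=M(ze')\in M(K)$. The converse follows from $K\subseteq H$.

(2) The intersection is prefix-closed, controllable, and contains $K$. Let look-alike strings $s,s'$ request $e$ in it. They also request $e$ in $H$, so there are look-alike fillers with $sye,\,s'y'e\in H$. By (1), $M(sye)=M(se)\in M(K)$. As $s\in L^\circ$ and $y$ contains no event of $C$, we have $sye\in L^\circ$. The same holds for $s'y'e$. ∎

Without fillers, this already solves the problem.

**Proposition 7.** For a relabeling $R$, LOC enforcement under complete observation has a solution if and only if
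$$L\Sigma_c\cap R^{-1}(R(K))\subseteq L. \tag{1}$$
The inclusion is decidable in polynomial time.

*Proof.* Assume (1). If $s$ requests $e$ in $L^\circ$, then $R(se)\in R(K)$ by Lemma 6. Hence $se\in L$, and so $se\in L^\circ$. Thus $L^\circ$ is a solution.

Conversely, let $H$ be a solution, and let $s\in L$ and $e\in\Sigma_c$ satisfy $R(se)\in R(K)$. All prefixes of $se$ have their images in $R(H)$. By induction they belong to $H$, using controllability for uncontrollable events and LOC for controllable ones. Hence $se\in L$.

To test (1), we search the product of the two automata synchronized on $R$-images. The inclusion fails if and only if, at some reachable pair and for some $e\in\Sigma_c$, the automaton of $K$ enables an event with image $R(e)$ while $G$ does not enable $e$. ∎

In general, fillers have unbounded length, and look-alike strings must choose them jointly. We handle this on the tree $\Sigma_o^*$ of observations, adding an unused observable event if $\Sigma_o=\emptyset$.

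Let $A$ be a DFA with state set $U$, and let $A(s)$ be its state after $s$. We identify a transition with a pair in $U\times\Sigma$. A *policy* $\theta$ labels each $w\in\Sigma_o^*$ with a set $\lambda_w$ of transitions and a set $\rho_w\subseteq U\times C$. Its language $H_\theta$ contains $\varepsilon$, and
$$sa\in H_\theta\iff s\in H_\theta\ \text{ and }\ (A(s),a)\in\lambda_{P(s)}.$$
The policy is *consistent* if, for all $s,s'\in H_\theta$ with the same observation $w$ and all $e$ with $(A(s),e),(A(s'),e)\in\rho_w$, there are look-alike $y,y'\in E^*$ with $sye,\,s'y'e\in H_\theta$.

**Lemma 8.** The consistent policies are recognized by a nondeterministic Büchi tree automaton with $2^{O(|U|^2|\Sigma|)}$ states, computable in time exponential in a polynomial of $|U|$ and $|\Sigma|$.

*Proof.* It suffices to give an alternating Büchi automaton with $O(|U|^2|\Sigma|)$ states. Its accepting states are the pairs $(p,p')\in U^2$, and its other states are the triples $(p,p',e)\in U^2\times C$. It starts in $(A(\varepsilon),A(\varepsilon))$. Consider a node $w$ labeled $(\lambda,\rho)$.

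In a triple $(p,p',e)$, the automaton chooses states $r,r'$ reachable from $p,p'$, respectively, by transitions of $\lambda$ under $E\cap\Sigma_{uo}$. If $(r,e),(r',e)\in\lambda$, it may stop successfully. Otherwise, it must choose $a\in E\cap\Sigma_o$ with $(r,a),(r',a)\in\lambda$, and it sends the triple formed by the two $a$-successors and $e$ to the node $wa$.

Since triples are not accepting, this search succeeds only if it stops. Two fillers look alike exactly when they consist of the same observable events separated by arbitrary unobservable blocks. Hence, for $s,s'\in H_\theta$ with observation $w$, the search from $(A(s),A(s'),e)$ at $w$ can succeed if and only if the required fillers exist.

In a pair $(p,p')$, the automaton branches universally over all $r,r'$ reachable from $p,p'$ by unobservable transitions of $\lambda$, and does both of the following.

- For every $e$ with $(r,e),(r',e)\in\rho$, it starts the search from $(r,r',e)$ at the current node.
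- For every $a\in\Sigma_o$ with $(r,a),(r',a)\in\lambda$, it sends the pair of $a$-successors to $wa$.

By induction on $w$, the pairs $(r,r')$ inspected at $w$ are exactly the pairs $(A(s),A(s'))$ with $s,s'\in H_\theta$ and $P(s)=P(s')=w$. Thus a policy is accepted if and only if it is consistent. ∎

**Theorem 9.** LOC enforcement under complete observation is in 2ExpTime, even if $K$ and $L$ are given by NFAs. If there is a solution, then a DFA of doubly exponential size generating one can be computed within this bound.

*Proof.* Form the product of the subset automata of $L$, of $K$, and of $M(K)$, where the third reads the $M$-image of the input and the empty set is allowed as a state. Delete the transitions whose target has an empty first component, and the transitions under $C$ whose target has an empty third component. The resulting DFA $A$ has exponential size and generates $L^\circ$. The state $A(s)$ determines whether $sa\in K$ and whether $M(se)\in M(K)$. Put
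$$\rho=\{(A(s),e): e\in C,\ M(se)\in M(K)\},$$
$$\lambda^\circ=\{(A(s),a): sa\in L^\circ, \text{ and } a\in\Sigma_u \text{ or } sa\in K\}.$$
We claim that a solution exists if and only if some consistent policy has $\rho_w=\rho$ and $\lambda_w\supseteq\lambda^\circ$ for all $w$.

For such a policy, $H_\theta$ is controllable and $K\subseteq H_\theta\subseteq L^\circ$. By Lemma 6(1), consistency says that $H_\theta$ is LOC.

Conversely, let $H$ be a solution. By Lemma 6(2), we may assume $H\subseteq L^\circ$. Define $\theta$ by $\rho_w=\rho$ and
$$\lambda_w=\lambda^\circ\cup\{(A(z),a): za\in H,\ P(z)=w\}.$$
Then $H\subseteq H_\theta$. We show by induction that every $s\in H_\theta$ has a *twin* $\hat s\in H$ with $A(\hat s)=A(s)$ and $P(\hat s)=P(s)$. The empty string is its own twin. Let $sa\in H_\theta$. If $(A(s),a)\in\lambda^\circ$, then $\hat sa\in H$, because $H$ is controllable and contains $K$. Otherwise, the string $za$ that put $(A(s),a)$ into $\lambda_{P(s)}$ is a twin of $sa$.

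Now let $s,s'\in H_\theta$ look alike, with $(A(s),e),(A(s'),e)\in\rho$. Their twins look alike and request $e$ in $H$, so they have look-alike fillers in $H\subseteq H_\theta$. The continuations of a string in $H_\theta$ depend only on its state and its observation. The same fillers therefore work for $s$ and $s'$, which proves the claim.

It remains to restrict the automaton of Lemma 8 to the labels allowed by the claim and to test it for emptiness. This takes doubly exponential time. If it is nonempty, the product of $A$ with a Moore machine for an accepted policy generates a solution. ∎

Under partial observation, the supervisor may not know $M(s)$, and then it cannot in general realize $H\cap L^\circ$. For comparable $M$ and $P$, either it knows $M(s)$, or requests arise only among look-alike strings. Put
$$F(w)=\Sigma_u\cup\{a\in\Sigma: sa\in K\text{ for some } s \text{ with } P(s)=w\}.$$
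Then $K\subseteq L(S/G)$ if and only if $F(w)\subseteq S(w)$ for all $w$; compare [15]. The map $F$ is computed by the subset automaton of $P(K)$.

**Theorem 10.** For comparable $M$ and $P$, LOC enforcement under partial observation is in ExpTime.

*Proof.* Suppose first that $\Sigma_{uo}\subseteq E$, so that $M(s)=M(P(s))$. Let $O(w)=\{e\in C: M(we)\in M(K)\}$. Removing $C\setminus O(w)$ from every $S(w)$ intersects the closed loop with $L^\circ$. By Lemma 6, it therefore suffices to consider supervisors with $F(w)\subseteq S(w)$ and $S(w)\cap C\subseteq O(w)$.

For such a supervisor, take $A=G$, let $\lambda_w$ consist of the transitions under $S(w)$, and let $\rho_w=U\times O(w)$. By Lemma 6(1), the closed loop is LOC if and only if this policy is consistent. The automaton of Lemma 8 and the subset automata computing $F$ and $O$ have exponential size. We test their product for emptiness, with $S(w)$ guessed at each node.

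Suppose now that $M$ neither erases nor merges observable events. Then fillers are unobservable, and $M(s)=M(z)$ implies $P(s)=P(z)$. For $H=L(S/G)$, let
$$Z_w=\{(G(s),G(z)): s,z\in H,\ M(s)=M(z),\ P(s)=w\}.$$
A string $s$ requests $e$ if and only if $ze'\in H$ for some $z,e'$ with $M(z)=M(s)$ and $M(e')=M(e)$. Hence $H$ is LOC if and only if the following holds for all $w$, all $(q,q')\in Z_w$, and all $e\in C$: if some $e'\in S(w)$ with $M(e')=M(e)$ is defined at $q'$, then $e\in S(w)$ and some string of $(E\cap S(w))^*e$ is defined at $q$.

For $a\in S(w)\cap\Sigma_o$, the set $Z_{wa}$ arises from $Z_w$ by applying $a$ to both components and then applying two unobservable strings over $S(wa)$ with equal $M$-images. The set $Z_\varepsilon$ arises from the pair of initial states by the second step alone. We thus obtain a safety game whose positions consist of $Z_w$, $S(w)$, and the state of the subset automaton of $P(K)$. The environment picks the next observable event, and the supervisor picks the next decision. A position is safe if it satisfies the condition above and $F(w)\subseteq S(w)$. The game has exponential size and is solved in time polynomial in its size. ∎

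## 4. Lower Bounds

The complexity bounds go through a game. A *broadcast game* consists of a number $n\ge2$, a finite set $V$ with an element $q_0$, and a partial function $f\colon V\times\{0,1\}^3\to V$. There is one *agent* for every *name* $x=x_0\cdots x_{n-1}\in\{0,1\}^n$, and all agents start in $q_0$. In round $r=0,1,\dots$, Eve chooses a bit $c_r$, and then Adam chooses a bit $d_r$. Agent $x$ moves from its state $q$ to $f(q,x_{r\bmod n},c_r,d_r)$, and it *blocks* if this value is undefined. Eve wins if no agent ever blocks.

We let each agent guard one tape cell, in the spirit of Reif's lower bounds for games of incomplete information [16].

**Lemma 11.** Deciding whether Eve has a winning strategy is 2ExpTime-hard if $n$ is given in unary, and ExpTime-hard if $2^n$ is given in unary.

*Proof.* Consider machines with a circular binary tape of $2^n$ cells, initially all zero, and the head on cell $0$. In every step, Eve chooses a bit $c$ and then Adam a bit $d$. A machine in state $p$ scanning $a$ then computes $\Delta(p,a,c,d)=(p',a',m)$, where $p'$ is the new state, $a'$ is the written bit, and $m=\pm1$ is the move. Eve has to avoid a rejecting state forever.

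Alternating exponential space is 2ExpTime, and alternating polynomial space is ExpTime [17]. Take a space-bounded alternating machine with binary branching, all of whose branches halt. Encode its tape in binary, let it first write its input, and let its accepting states loop. Existential states use $c$ and universal states use $d$. This gives both hardness results for the machine game.

We simulate a step by a *phase* of $2n$ rounds, reading names as numbers with the least significant bit first. Each agent stores its position in the phase, the machine state, the last move $m$, the content of its own cell, and a constant number of auxiliary bits.

1. In the first $n$ rounds, Eve spells a number $h$. Each agent reads its name in the same rounds, so it can record whether it is *selected*, that is, whether $x=h$. In the first phase, all agents block unless $h=0$. In a later phase, the agent $x$ selected in the preceding phase blocks unless $h\equiv x+m\pmod{2^n}$, which it checks with one carry bit.
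2. In the next round, all agents record Eve's bit $a$. The selected agent blocks unless $a$ is the content of its cell.
3. In the next round, with bits $c$ and $d$, all agents compute $\Delta(p,a,c,d)=(p',a',m)$ and store $p'$ and $m$. The selected agent writes $a'$ to its cell. All agents block if $p'$ is rejecting.

All other bits are ignored. To avoid blocking, Eve must announce the true head position and the true scanned bit. Hence she wins the broadcast game if and only if she wins the machine game. The size of $V$ is polynomial in $n$ and the size of the machine. ∎

In the next reduction, the plant forgets the name of an agent, but the abstraction of $K$ remembers it and checks it through requests. The demand for look-alike fillers makes all agents agree on Eve's bit.

**Proposition 12.** LOC enforcement under complete observation is 2ExpTime-hard, already for a fixed projection over eight events, all of them controllable.

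*Proof.* Take a broadcast game with $n$ in unary. We use the following events.

| | unobservable | observable |
|---|---|---|
| high-level | $b_0,b_1$ | $t_0,t_1$ |
| erased | $g_0,g_1$ | $o_0,o_1$ |

Let $\Theta=\{t_0,t_1\}$ and $b_x=b_{x_0}\cdots b_{x_{n-1}}$. The language $K$ is the prefix closure of
$$\{o_0\}\cup\{o_1^{\,j+1}\,b_x\,\tau\,b_{x_j}:\ 0\le j<n,\ x\in\{0,1\}^n,\ \tau\in\Theta^*,\ |\tau|\equiv j \pmod n\}.$$
A DFA for it stores $j$, $x_j$, and a counter, and so has $O(n^2)$ states. Put $J=Q(K)$. In $J$, a proper prefix of $b_x$ is continued exactly by $b_0$ and $b_1$. A string $b_x\tau$ is continued exactly by $t_0$, $t_1$, and $b_i$ with $i=x_{|\tau|\bmod n}$. Nothing follows this last event.

The plant has two branches. The first generates $\overline{o_1^+\Sigma_{hi}^*}$. The second reads $o_0$ and any $n$ events of $\{b_0,b_1\}$, and enters $q_0$. For $q\in V$ and bits $i,c,d$, it has the transitions
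$$q\xrightarrow{g_i}(q,i)\xrightarrow{o_c}(q,i,c)\xrightarrow{t_d}f(q,i,c,d),$$
the last one only if its target is defined. From $(q,i)$ and $(q,i,c)$, the event $b_i$ leads to a state without outgoing transitions. This is a DFA of polynomial size, and $K\subseteq L$.

For a finite play $\pi=c_0d_0\cdots c_{r-1}d_{r-1}$ and a name $x$, put
$$s(x,\pi)=o_0\,b_x\prod_{k=0}^{r-1}g_{x_{k\bmod n}}\,o_{c_k}\,t_{d_k}.$$
This string is in $L$ if and only if agent $x$ does not block during $\pi$. Its observation encodes $\pi$ and does not depend on $x$. When $x$ and $\pi$ are given, $i$ denotes the next name bit $x_{r\bmod n}$.

Suppose that $H$ is a solution, so that $J\subseteq Q(H)$. Call $\pi$ *kept* if $s(x,\pi)\in H$ for all $x$. The empty play is kept. Indeed, $o_0\in H$, and until $n$ name bits have been read, both $b_0$ and $b_1$ are requested and only the empty filler exists.

Let $\pi$ be kept. The string $s(x,\pi)$ requests $b_i$, and every filler leading to $b_i$ starts with $g_i$. Hence $s(x,\pi)g_i\in H$. Put
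$$B_x(\pi)=\{c: s(x,\pi)\,g_i\,o_c\in H\},\qquad B(\pi)=\bigcap_x B_x(\pi).$$
The strings $s(x,\pi)g_i$ look alike and request $t_0$, and their only possible fillers are $o_0$ and $o_1$. By LOC, any two of the sets $B_x(\pi)$ intersect. As they are subsets of $\{0,1\}$, they have a common element. For $c\in B(\pi)$, the string $s(x,\pi)g_io_c$ requests $t_0$ and $t_1$ and has only the empty filler. Thus
$$B(\pi)\neq\emptyset,\quad\text{and } \pi cd \text{ is kept for all } c\in B(\pi),\ d\in\{0,1\}. \tag{2}$$
Since $H\subseteq L$, no agent blocks during a kept play. By (2), Eve wins from every kept play, and in particular from the empty one.

Conversely, let $\sigma$ be a winning strategy. Let $H$ be the prefix closure of $o_1^+J$ together with all strings
$$s(x,\pi)\,g_i\,b_i\quad\text{and}\quad s(x,\pi)\,g_i\,o_c\,b_i,$$
where $\pi$ follows $\sigma$ and $c=\sigma(\pi)$. Then $K\subseteq H\subseteq L$ and $Q(H)=J$. We verify LOC.

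The empty string looks only like itself, and the filler $o_1$ serves its requests. Other look-alike strings start with the same event. If this event is $o_1$, the empty filler serves all requests. Consider the strings starting with $o_0$.

Every request for $b_0$ or $b_1$ has an unobservable filler, namely $g_i$ for $s(x,\pi)$ and the empty one for all other strings. The event $t_d$ is requested only by strings of the forms $s(x,\pi)$, $s(x,\pi)g_i$, and $s(x,\pi)g_io_c$. Their fillers are $g_io_c$, $o_c$, and $\varepsilon$, respectively, with $c=\sigma(\pi)$. Two such strings that look alike have the same $\pi$, and either both or neither are of the third form. Their fillers therefore look alike, and $H$ is a solution. ∎

The construction also shows, without any complexity assumption, that the doubly exponential size in Theorem 9 is necessary.

**Proposition 13.** For every $n\geq 2$, there is a solvable instance of size polynomial in $n$, with the projection of Proposition 12 and complete observation, such that every DFA generating a solution has at least $2^{2^n-n}$ states.

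*Proof.* We apply the construction to the following game, whose phases have $n$ rounds. There are first two *passes*, in each of which Eve must spell $0,1,\dots,2^n-1$. This is checked as in Lemma 11 with $m=1$, and all agents recognize the end of a pass by the word $1^n$. The selected agent stores Adam's last bit of the phase. Adam thereby writes two vectors $\beta,\gamma\in\{0,1\}^{2^n}$, and agent $x$ holds $\beta_x$ and $\gamma_x$.

Eve's first bit in the next phase is a claim. If it is $1$, each agent with $\beta_x\ne\gamma_x$ blocks. If it is $0$, she spells a name $x$ in the following phase, and agent $x$ blocks if $\beta_x=\gamma_x$. No agent blocks later. Eve has a winning strategy, and to win she must spell the passes correctly and claim $1$ exactly if $\beta=\gamma$.

Let $\pi_\beta$ be the correct pass in which Adam writes $\beta$ and plays $0$ elsewhere, and let $H$ be a solution. Since Eve wins from every kept play, induction with (2) shows that $\pi_\beta\pi_\gamma$ is kept and that $B(\pi_\beta\pi_\gamma)$ consists of the true claim. Thus each $\beta$ has a name $x(\beta)$ with $0\notin B_{x(\beta)}(\pi_\beta\pi_\beta)$.

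Suppose that a DFA for $H$ has fewer than $2^{2^n-n}$ states. Then there are $\beta\neq\beta'$ with $x(\beta)=x(\beta')=x$ such that $s(x,\pi_\beta)$ and $s(x,\pi_{\beta'})$ lead to the same state. Append to both strings the events of agent $x$ for a second pass $\pi_\beta$, followed by $g_{x_0}o_0$. The first resulting string is not in $H$, by the choice of $x$. The second is in $H$, because $0\in B(\pi_{\beta'}\pi_\beta)$. This is a contradiction. ∎

If the plant can store the name, a partially observing supervisor provides the agreement by itself.

**Proposition 14.** LOC enforcement under partial observation is ExpTime-hard, already for projections with $\Sigma_{hi}=\Sigma_o$.

*Proof.* Take a broadcast game with $2^n$ in unary. We use the same eight controllable events, now with $\Sigma_{hi}=\Sigma_o=\Theta$. Put $z(x,\pi)=g_0b_x\,o_{c_0}t_{d_0}\cdots o_{c_{r-1}}t_{d_{r-1}}$. Let $K$ be the prefix closure of $g_1\Theta^*\cup\{g_0b_x: x\in\{0,1\}^n\}$. Let $L$ consist of $K$ and the prefixes of all strings $z(x,\pi)o_c$ such that agent $x$ does not block during $\pi$. Both languages have DFAs of polynomial size. A closed loop containing $K$ has the abstraction $\Theta^*$. It is therefore LOC if and only if each of its strings has a filler to $t_0$ and a filler to $t_1$.

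A winning strategy determines Eve's bit $c$ from Adam's earlier bits, and these form the observation. The supervisor that disables only $o_{1-c}$ gives a solution.

Conversely, let $H=L(S/G)$ be a solution. Suppose that $z(x,\pi)\in H$ for all $x$, as is the case for the empty play. These strings have a common observation $w$, and LOC forces $o_c\in S(w)$ for some $c$. Then $z(x,\pi)o_c\in H$ for all $x$, and LOC gives $z(x,\pi cd)\in H$ for both $d$. Eve wins by always choosing such a $c$. ∎

For undecidability, consider a deterministic Turing machine with a one-way infinite tape that never writes the blank $\square$. Its initial state $p_0$, accepting state, and rejecting state are distinct, and the last two have no moves. By a classical result, no algorithm separates the machines that accept the empty input from those that reject it.

A *configuration* is a word $\xi\,p\,\eta\,\square^k$, where $p$ is a state standing before the scanned cell and $\xi,\eta$ are tape words without blanks. We write $u\vdash v$ if $v$ follows from $u$ in one step and $|v|=|u|$. In particular, $u$ has no successor if its last letter is the state. The configurations $p_0\square^k$ are *initial*. An *invariant* is a set $X$ of configurations that contains all initial configurations, contains no rejecting one, and satisfies $u\in X\iff v\in X$ whenever $u\vdash v$. The use of determinism to pass to this symmetric condition goes back to Post [18].

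**Lemma 15.** If the machine rejects the empty input, there is no invariant. If it accepts the empty input, there is a regular invariant.

*Proof.* In the first case, $p_0\square^k$ leads to a rejecting configuration for large $k$.

In the second case, let $\|u\|$ be the number of non-blank letters of $u$, and let $m$ be its maximum along the accepting computation. Let $X$ consist of all $u$ such that every $v$ with $u\vdash^*v$ is non-rejecting and has $\|v\|\le m$. The run from an initial configuration is, up to trailing blanks, an initial part of the accepting computation. Hence $X$ contains the initial configurations.

Let $u\vdash v$. Clearly, $u\in X$ implies $v\in X$. The converse holds because $v$ is the only successor of $u$, $u$ is not rejecting, and $\|u\|\le\|v\|$.

Finally, let $|u|>m$. The runs from $u$ and $u\square$ agree up to the last blank until they halt or exceed $m$ non-blank letters. Hence $u\in X$ if and only if $u\square\in X$. Only finitely many words occur in $X$ once trailing blanks are removed, so $X$ is a finite union of singletons and sets $u\square^*$. ∎

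The next plant shows one configuration to the supervisor and another to the abstraction. Combining identity pairs with rewriting pairs in this way is the device used by Yin [19] for two observers with an exclusive-or fusion rule. Here the abstraction takes the place of the second observer. We preserve lengths so that the construction also works for relabelings.

**Proposition 16.** LOC enforcement under partial observation is undecidable, both for a fixed projection and for a fixed relabeling over five events, one of them controllable and one unobservable. The same holds if the supervisor must be finite-state.

*Proof.* Let $\Sigma=\{a,b,\#,\lhd,e\}$, $\Sigma_{uo}=\{b\}$, and $\Sigma_c=\{e\}$. The projection erases only $a$, and for it we put $\alpha_0=\#$ and $\alpha_1=a\#$. The relabeling merges only $a$ and $\#$, and for it we put $\alpha_0=\#$ and $\alpha_1=a$. In both cases, $\{\alpha_0,\alpha_1\}$ is a prefix code and $M(\alpha_0)=M(\alpha_1)$.

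Encode the letters of configurations by binary words of a fixed length. For configurations $u,v$ with encodings $u_1\cdots u_\ell$ and $v_1\cdots v_\ell$, put
$$\langle u,v\rangle=b^{v_1}\alpha_{u_1}\cdots b^{v_\ell}\alpha_{u_\ell}\lhd,\qquad W=\{\langle u,v\rangle: u=v\text{ or }u\vdash v\}.$$
A step changes at most three adjacent letters, so $W$ is effectively regular. Two strings of $W$ look alike if and only if they have the same $u$. They have the same $M$-image if and only if they have the same $v$. Let
$$L=\overline W\cup\{\langle u,v\rangle e:\ \langle u,v\rangle\in W,\ u\text{ not rejecting}\},$$
$$K=\overline W\cup\{\langle u,u\rangle e:\ u\text{ initial}\}.$$
The closed loops under partial observation are exactly the languages
$$H_X=\overline W\cup\{\langle u,v\rangle e:\ \langle u,v\rangle\in W,\ u\in X\},$$
where $X$ is a set of non-rejecting configurations. We have $K\subseteq H_X$ if and only if $X$ contains the initial configurations.

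Only strings of $W$ can request $e$, and their only filler is the empty one. Hence $H_X$ is LOC if and only if $u\in X\iff u'\in X$ for all $\langle u,v\rangle,\langle u',v\rangle\in W$. Since $\langle v,v\rangle\in W$, this says that $u\in X\iff v\in X$ whenever $u\vdash v$.

Thus $H_X$ is a solution if and only if $X$ is an invariant, and a regular $X$ gives a finite-state supervisor. By Lemma 15, an algorithm for either version of the problem would separate the accepting machines from the rejecting ones. ∎

These masks fail to be comparable with $P$ by the least possible margin. They retain one unobservable event, and they erase one observable event or merge one pair. Combining the results of Sections 3 and 4 gives the main theorem.

**Theorem 17.** Let $K$ and $L$ be given by DFAs, and let masks be as in Definition 1.
1. Under complete observation, LOC enforcement is 2ExpTime-complete, already for projections. For relabelings, it is decidable in polynomial time.
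2. Under partial observation, LOC enforcement is undecidable, already for projections and for relabelings. For comparable $M$ and $P$, it is ExpTime-complete. ∎

Lemma 6 cuts off controllable events, which may cause blocking. This limitation cannot be removed. For a plant with a marked language $L_m$, a closed loop $H$ is *nonblocking* if $H=\overline{H\cap L_m}$. Nonblockingness is known to make decentralized control undecidable [20, 21]. With LOC, a single fully informed supervisor is enough.

**Proposition 18.** For projections and complete observation, it is undecidable whether a DFA with marked states has a nonblocking closed loop that is LOC.

*Proof.* Extend the projection alphabet of Proposition 16 by observable controllable events $o_0,o_1,t$, of which $o_0$ and $o_1$ are erased. With $\langle u,v\rangle$ ranging over $W$, let
$$L_m=\{\langle u,v\rangle o_0t:\ u\text{ not initial}\}\cup\{\langle u,v\rangle o_1te:\ u\text{ not rejecting}\},$$
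and let $L=\overline{L_m}$. Then $W\subseteq L$.

Let $H$ be a nonblocking closed loop that is LOC. By controllability, $W\subseteq H$. Each $s\in W$ has $so_0t\in H$ or $so_1te\in H$. It cannot have both, since $so_0t$ would then request $e$. As $H$ is nonblocking, $so_i\in H$ for exactly one $i$, which we call the *choice* at $s$.

Strings of $W$ with the same $u$ look alike and request $t$, so they make the same choice. Strings with the same $v$ also make the same choice, since otherwise some $so_0t\in H$ requests $e$. Therefore, the configurations $u$ with choice $1$ at $\langle u,u\rangle$ form an invariant.

Conversely, given an invariant $X$, keep the continuation $o_1te$ of $\langle u,v\rangle$ if $u\in X$, and keep $o_0t$ otherwise. The prefix closure is controllable and nonblocking. Look-alike strings requesting $t$ have the same $u$ and the same filler, $o_i$ or $\varepsilon$. A string $\langle u,v\rangle o_it$ requests $e$ only if $u'\in X$ for some $\langle u',v\rangle\in W$. In that case $u\in X$, and $e$ is enabled. The closed loop is thus LOC, and Lemma 15 completes the proof. ∎

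## 5. Enforcing the Local Condition of Multi-Agent Control

LROC compares only look-alike strings and has no fillers. As a result, there is a least candidate for a solution.

**Proposition 19.** LROC enforcement is decidable in polynomial time under complete observation, and it is in PSpace under partial observation.

*Proof.* Call $(s,b,s',b')$ a *premise* of $H$ if $sb,\,s'b'\in H$, $P(s)=P(s')$, $b,b'\in\Sigma_{uo}$, and $R(b)=R(b')$. Call $H\subseteq L$ *admissible* if $s'b\in L$ for all its premises. Solutions are admissible, and so are their sublanguages.

For complete observation, let $K'$ consist of $K$ and the strings $s'b$ for all premises of $K$. Put $H_0=K'\Sigma_u^*\cap L$. This is a closed loop containing $K$. Every solution contains $K'$ by LROC, and hence contains $H_0$ by controllability. So $H_0$ is admissible if a solution exists.

Conversely, let $H_0$ be admissible, and let $(s,b,s',b')$ be one of its premises, so that $s'b\in L$. If $b\in\Sigma_u$, then $s'b\in H_0$ by controllability. Otherwise $b$ and $b'$ are both controllable, and hence $sb,\,s'b'\in K'$. The first membership gives $zb\in K$ for some $z$ with $P(z)=P(s)$. The second gives $s'b''\in K$ for some $b''$ with $R(b'')=R(b')$. Then $(z,b,s',b'')$ is a premise of $K$, and $s'b\in K'\cap L\subseteq H_0$. Thus $H_0$ is a solution.

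The language $K'$ has an NFA of polynomial size, which reads $s'$ and guesses a look-alike $s$ along the way. Hence $H_0$ has one as well. Admissibility is tested by reachability in the product of two copies of this NFA synchronized on $\Sigma_o$, with the state of $G$ tracked along the second copy.

For partial observation, $H_F=L(F/G)$ is the least closed loop containing $K$, so it is admissible if a solution exists. If it is admissible, then each premise has $s'b\in L$ and $b\in F(P(s))=F(P(s'))$. Hence $s'b\in H_F$, and $H_F$ is a solution. A violation of admissibility can be guessed event by event, storing two states of $G$ and one state of the subset automaton of $P(K)$. Savitch's theorem gives the bound. ∎

**Proposition 20.** LROC enforcement under partial observation is PSpace-hard, even if the relabeling merges only one pair of events.

*Proof.* Let $A_1,\dots,A_m$ be complete DFAs over an alphabet $\Gamma$, with arbitrary sets of final states. Deciding whether $\bigcap_iL(A_i)=\emptyset$ is PSpace-complete [22]. Let $\Sigma_o=\Gamma$, and add the unobservable events $g_1,\dots,g_m$, $c_1,\dots,c_m$, $d_1$, and $d_2$. Only the events $c_i$ are controllable, and $R$ merges only $d_1$ and $d_2$. The languages
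$$K=\overline{\bigcup_i g_i\bigl(\Gamma^*\cup L(A_i)\,c_i\bigr)},\qquad L=K\cup\overline{\Gamma^*c_1\cdots c_m\,d_1d_2}$$
have DFAs of polynomial size. Moreover, $c_i\in F(w)$ if and only if $w\in L(A_i)$.

If the intersection is empty, then $d_1$ and $d_2$ do not occur in $H_F$, and $H_F$ is a solution. If $w$ is in the intersection, put $s=wc_1\cdots c_m$ and $s'=sd_1$. Then $(s,d_1,s',d_2)$ is a premise of $H_F$ with $s'd_1\notin L$. So $H_F$ is not admissible, and there is no solution. ∎

The two propositions give the last row of the table.

**Theorem 21.** For DFAs and relabelings as in Definition 1, LROC enforcement is decidable in polynomial time under complete observation and is PSpace-complete under partial observation. ∎

## 6. Conclusion

For deterministic plants, the local conditions are all easy to verify, but the cost of enforcing them ranges from polynomial time to undecidability. In the prefix-closed setting, a fully informed supervisor can confine the requests of LOC to those of the required behavior. What remains is the coordination of fillers, which is 2ExpTime-complete. A partially observing supervisor may create new requests whenever it serves one, and this chain can simulate a Turing machine.

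Our algorithms enforce only the local conditions, and those for LOC return some solution, not necessarily a maximal one. Whether maximal solutions can be computed, and whether a global condition can be enforced together with LOC on the decidable class of [3], are left open.
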